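# Softmax Policy Gradient Methods Are EXPTIME-Hard to Predict

Claude

*Autonomous unpublished manuscript*

**Abstract.** The softmax policy gradient (PG) method converges to the optimal value of every tabular Markov decision process (MDP), but Li, Wei, Chi and Chen showed that it can need doubly exponentially many iterations. We ask whether the outcome of such a run can be computed without performing it. We prove that this is EXPTIME-hard: on an acyclic MDP with $O(n)$ states and at most three actions per state, softmax PG can simulate

$$2^n \text{ steps of a Turing machine.}$$

This holds for every fixed rational discount factor, with exact gradients, a uniform initial policy and a uniform initial state distribution. It follows, with no complexity assumption, that no polynomial-time algorithm can tell which of two optimal actions the method converges to, or whether one more long plateau lies ahead. The proof converts the length of a doubly exponential plateau into exponentially many digits of usable precision, and stores the tape of the machine in the differences between the logits of nearly identical states.

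## 1 Introduction

Policy gradient methods maximize a nonconcave objective, yet in the tabular setting they do not get trapped. Agarwal et al. (2021) proved that softmax PG with exact gradients converges to the optimal value. Mei et al. (2020) added a rate of order $1/t$, with a constant that depends on the trajectory. Li et al. (2023) then showed that this constant can be enormous. On their chain-like MDP, reaching constant accuracy takes $\eta^{-1}|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations.

Their trajectory is slow but easy to describe. The states converge in the order of the chain, each passes through a short list of stages, and almost all iterations are spent waiting. Other features also suggest that a run of softmax PG has little content. The value of every state increases monotonically, the limiting values solve a linear program, and an acyclic MDP can be solved in one backward pass. One might therefore hope to skip the plateaus and compute directly where the method ends and how long it takes. This leads to our question:

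> *Given an MDP, can one efficiently predict what softmax PG will do on it?*

### 1.1 Main result

The answer is negative, for the following reason.

> *After a plateau of doubly exponential length, softmax PG can carry out an arbitrary exponential-time computation.*

Let $\pi^{(i)}$ and $V^{(i)}$ be the policy and value function at iteration $i$. Let $\eta_i$ be the stepsize, and put

$$\mathsf T(\varepsilon)=\min\{i:\|V^\star-V^{(i)}\|_\infty\le\varepsilon\}.$$

We call an MDP *acyclic* if its only cycle is the loop at one absorbing state.

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$ and a deterministic one-tape Turing machine $\mathsf M$. Given a sufficiently large $n$ and an input $\mathsf x$ of length at most $n$, one can construct in time $\mathrm{poly}(n)$:*

- *two acyclic $\gamma$-discounted MDPs $\mathcal M,\mathcal M'$, each with $O(n)$ states, at most three actions per state, rewards in $[-1,1]$, and rational parameters of $O(n^2)$ bits;*
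- *a state $o$ of $\mathcal M$ whose two actions $a_0,a_1$ are both optimal;*
- *accuracies $0<\varepsilon<\varepsilon'$.*

*Softmax PG with exact gradients, a uniform initial policy and a uniform initial state distribution behaves as follows.*

*(a) On $\mathcal M$, for all stepsizes $\eta_i\in(0,1]$ with $\sum_i\eta_i=\infty$,*

$$\lim_{i\to\infty}\pi^{(i)}(a_1\mid o)=\begin{cases}1&\text{if $\mathsf M$ accepts $\mathsf x$ within $2^n$ steps,}\\0&\text{otherwise.}\end{cases}$$

*(b) On $\mathcal M'$, for every constant stepsize $\eta\in(0,1]$, we have $\mathsf T(\varepsilon)\le2\,\mathsf T(\varepsilon')$ if $\mathsf M$ accepts $\mathsf x$ within $2^n$ steps, and $\mathsf T(\varepsilon)\ge2^n\,\mathsf T(\varepsilon')$ otherwise.*

**Corollary 1.** *For each fixed rational $\gamma\in(0,1)$, distinguishing the two alternatives in (a) is EXPTIME-hard, and so is distinguishing those in (b). Moreover, there is $c_0>0$ such that no deterministic algorithm solves either problem in time $2^{c_0|\mathcal S|}$ times a polynomial in the input length.*

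**Remark 1 (Stepsizes).** The MDPs do not depend on the stepsizes. In part (a), the stepsizes may be chosen adaptively.

**Remark 2 (Accuracy).** The limit in (a) is $0$ or $1$, so even a rough approximation of it is hard. The accuracies in (b) are $2^{-\Theta(n^2)}$, with $\varepsilon'/\varepsilon=4/(1-\gamma)$.

| Algorithm | Setting | Predicting its behavior | Reference |
|---|---|---|---|
| Natural PG flow | acyclic MDPs | one backward pass | from Müller and Cayci (2024) |
| Simplex method, Dantzig's rule | linear programs, average-reward MDPs | PSPACE-complete | Fearnley and Savani (2015) |
| Online gradient descent | adversarially ordered data | PSPACE-hard | Chatziafratis et al. (2019) |
| Softmax PG | acyclic MDPs, fixed discount | **EXPTIME-hard** | this work |

*Table 1: The complexity of predicting an optimization method.*

**Comparisons with prior results.** The bound of Li et al. (2023) concerns the running time of softmax PG itself. Corollary 1 concerns every algorithm that tries to forecast it.

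The closest result of this kind is due to Fearnley and Savani (2015). They proved that it is PSPACE-complete to determine which optimal policy Dantzig's rule returns. Any pivot rule that uses polynomial memory can be predicted in PSPACE, so softmax PG is harder to predict than all such rules unless PSPACE equals EXPTIME. At a fixed discount factor the separation from Dantzig's rule is unconditional, because that rule then runs in polynomial time (Ye, 2011).

**Benchmarking with natural PG.** Müller and Cayci (2024) showed that continuous-time natural PG follows the path of entropy-regularized optimal policies, and converges to a generalized maximum-entropy optimal policy. On an acyclic MDP, backward induction evaluates both the path and its limit. Theorem 1(a) rules out any efficiently computable description of the implicit bias of softmax PG.

**Crux of the design.** The construction rests on three observations.

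- On long time scales, a two-action state acts as a rectifier (ReLU) on *time-integrated* values. A network of $O(n)$ such states can serve as a clock that ticks $2^n$ times.
- A plateau of length $T$ leaves every state that depends on it with an offset of order $T$, up to singly exponential factors. The rectifiers have errors $O(\sqrt T)$, up to similar factors. A doubly exponential $T$ thus provides exponentially many reliable digits.
- Reading the clock changes how often its states are visited, which corrupts all but polynomially many digits of its timing. We therefore store each number as the difference between two twin states that receive the same clock signal. The timing errors then cancel.

### 1.2 Other related works

**Convergence of softmax PG.** Liu et al. (2024) extended the convergence theory to arbitrary constant stepsizes. Labbi et al. (2026) and Mei and Osband (2026) modify the parameterization or the update to shorten plateaus. The variables $e^{-\theta}$ that we use below also appear in Barzdukas et al. (2026).

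**Computational power of algorithms.** Adler et al. (2014) and Disser and Skutella (2015) showed that simplex paths can encode hard computations. Andrade et al. (2022) showed that replicator dynamics in matrix games is Turing complete. Our setting has a single agent, a fixed objective, and guaranteed monotone convergence to the optimal value.

**Tools.** Our delay chain is a simplified version of the MDP of Li et al. (2023). Its primary, adjoint, buffer and booster states, and its blow-up mechanism, are theirs. Encoding a tape in the digits of a real number follows Moore (1990) and Siegelmann and Sontag (1995). Computation by piecewise-constant vector fields goes back to Asarin et al. (1995). We also use the reversible simulation of Bennett (1973) and repeated folding by rectifiers, as in Telgarsky (2016). The twin encoding is analogous to differential signalling in analog circuits.

### 1.3 Paper organization

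Section 2 fixes notation and Section 3 builds the MDPs. Section 4 proves Theorem 1 from a sequence of lemmas, whose proofs are in the appendix. Section 5 discusses limitations.

## 2 Background

**The softmax PG method.** We write $V$, $Q$ and $A=Q-V$ for the value, action-value and advantage functions of the current policy $\pi(a\mid s)\propto e^{\theta(s,a)}$. Let

$$w(s)=\sum_{s'\in\mathcal S}\sum_{k\ge0}\gamma^k\,\mathbb P(s^k=s\mid s^0=s').$$

For the uniform initial distribution, gradient ascent from $\theta=0$ reads (Agarwal et al., 2021)

$$\theta^+(s,a)=\theta(s,a)+\ell\,w(s)\,\pi(a\mid s)A(s,a),\qquad \ell=\eta_i/|\mathcal S|. \tag{1}$$

A superscript $+$ denotes the next iterate.

We measure *time* $t$ by the sum of the steps $\ell$ taken so far. All quantities are held constant between iterations, so sums over iterations become integrals over time.

**Two-action states.** At a state $s$ with actions $a_0,a_1$, put

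$$\pi_s=\pi(a_1\mid s),\quad \Delta_s=Q(s,a_1)-Q(s,a_0),\quad z_s=\pi_s\Delta_s,\quad y_s(t)=\int_0^t w_s\Delta_s, \tag{2}$$

where $w_s=w(s)$. Also put $x_s=\theta(s,a_1)-\theta(s,a_0)$.

**Links and boosters.** A *link of weight $q$* is a transition of probability $q/\gamma$. All unspecified probability goes to an absorbing state with zero reward. A *booster* is a state with one action, zero reward and no incoming transitions.

Constants in $O(\cdot)$ depend only on $\gamma$ and $\mathsf M$. The notation $o(1)$ refers to $n\to\infty$.

## 3 Construction of a hard MDP

The MDP consists of a delay chain and a network of two-action states placed above it. The network contains registers, a clock and a latch.

**The delay chain.** Set

$$H=8n,\qquad\lambda=\gamma/100,\qquad g_k=\tfrac18(\lambda^2/4)^k.$$

Let $B$ be a large constant and $W=1+\gamma B$. The chain has the following states.

- There are $B$ identical *buffer* states, jointly called state $0$. Action $a_1$ has reward $0$ and action $a_0$ has reward $-4g_0$. A link to state $0$ is split evenly among the copies.
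- There are *adjoint* states $\bar k$ for $0\le k<H$. Action $a_1$ has reward $0$ and a link of weight $\lambda$ to $k$. Action $a_0$ has reward $-\lambda g_k$.
- There are *primary* states $1\le k\le H$. Action $a_1$ has reward $0$ and a link of weight $2\lambda$ to $\overline{k-1}$. Action $a_2$ has reward $-2g_k$ and a link of weight $\lambda$ to $\overline{k-1}$. Action $a_0$ has reward $-6g_k$.

Each primary and adjoint state has $B$ boosters that move to it with probability one. All optimal values in the chain are zero. The network sees the chain only through the regret $h=-V(H)\ge0$.

**Networks.** We can wire two-action states, called *units*, with weights of either sign. Number the units $1,\dots,d$. Give the chain state $H$ the index $d+1$, and set $z_{d+1}=-h$ and $m=1+\gamma$.

**Lemma 1.** *Let rational numbers $r_s$ and $c_{sk}$, for $1\le s<k\le d+1$, satisfy*

$$|r_s|\le\tfrac14,\qquad |c_{sk}|\le\tfrac\gamma8\,2^{-s-k}. \tag{3}$$

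*One can add $d$ units and $d$ boosters to the chain so that, under every policy, each unit satisfies*

$$\Delta_s=r_s+\sum_{k>s}c_{sk}z_k,\qquad w_k=m+\sum_{s<k}c_{sk}\pi_sw_s. \tag{4}$$

**An ideal register machine.** We next describe the system that part of the network will imitate. It has *top registers* $u_j$, $j\in\mathcal J$, where $0,1\in\mathcal J$, and *bottom registers* $v_b$. Each subset of $\mathcal J$ of size one or two has a bottom register adjacent to exactly its members. One further bottom register, $v_0$, is adjacent to $u_0$ and $u_1$. We write $j\sim b$ for adjacency.

Let $D$ be the number of registers. Put $c=1/M$, where $M$ is an integer with $M\ge2^{4D+7}/\gamma$. In particular, $cD\le1/100$. The registers are driven by *controls* $F_j(\tau)$ and $G_b(\tau)$ according to

$$u_j'=c\sum_{b\sim j}\sigma(G_b,v_b)\,G_b',\qquad v_b'=c\,G_b'\sum_{j\sim b}\sigma(F_j,u_j). \tag{5}$$

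Here $\sigma(F,u)=\mathbf 1\{F+u>0\}-\mathbf 1\{F-u>0\}$.

A *phase* is a unit interval of $\tau$ with the following properties.

- All controls are affine, with rational coefficients and slopes in $[-4,4]$, and $G_0=2F_0$.
- Each control either keeps absolute value at least $1$ or *crosses*. A crossing control goes from $\mp1$ to $\pm1$, except that $G_0$ goes from $\mp2$ to $\pm2$.
- At most one control crosses, where the pair $(F_0,G_0)$ counts as one.

At *rest*, $G_0=-2$ and all other controls equal $-1$. A *program* is a finite sequence of phases leading continuously from rest to rest.

Registers move at speed at most $4cD\le0.04$. Hence a crossing control, plus or minus its register, is monotone with speed at least $1$. So (5) has a unique solution while the registers stay in $[-\frac1{10},\frac1{10}]$.

**Lemma 2.** *There are a set $\mathcal J$, an index $\mathsf{out}\in\mathcal J\setminus\{0\}$, a rational $\alpha>0$ and a program with an even number $L$ of phases, all depending only on $\mathsf M$ and $\gamma$, with the following property. From $\mathsf x$ one can compute a rational vector $u^{\rm in}$ of $O(n)$ bits such that, when the program is run repeatedly from $(u,v)=(u^{\rm in},0)$:*

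- *all registers stay in $[-\frac1{10},\frac1{10}]$;*
- *after $i$ runs, $u_{\mathsf{out}}=0$ if $\mathsf M$ accepts $\mathsf x$ within $i$ steps, and $u_{\mathsf{out}}\ge\alpha$ otherwise.*

**The clock.** Let $N=1+2^nL$. For $1\le r<L$ and $1\le l\le n$, define

$$f_{r,0}=\tau-1-r-\tfrac L2(2^n-1),\qquad f_{r,l}=|f_{r,l-1}|-\tfrac L2\,2^{n-l},\qquad f_{r,n+1}=1-|f_{r,n}|.$$

Then $|f_{r,n}(\tau)|$ is the distance from $\tau$ to $\{1+r+iL:0\le i<2^n\}$. If a control has the value $C^{(r)}$ after $r$ phases of the program, extend it to all $\tau\ge0$ by

$$C(\tau)=C^{(0)}+\sum_{r=1}^{L-1}\big(C^{(r)}-C^{(0)}\big)\,f_{r,n+1}(\tau)_+.$$

These controls run the program $2^n$ times on $[1,N]$ and are at rest elsewhere. To read the answer, we add to $F_{\mathsf{out}}$ the term

$$(1+\alpha/2)\big[(\tau-N-1)_+-(\tau-N-2)_+\big]+\zeta\,(\tau-N-2)_+.$$

We take $\zeta=0$ for $\mathcal M$ and $\zeta=8^{-n}$ for $\mathcal M'$. This is the only difference between the two MDPs.

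The *clock functions* are:

- $\pm f_{r,l}$ for $0\le l\le n$, of depth $l$;
- $f_{r,n+1}$, of depth $n+1$;
- the two ramps $\tau-N-1$ and $\tau-N-2$, of depth $0$.

Since $|f|=f_++(-f)_+$, every clock function and every control has the form

$$f(\tau)=\beta_f+\beta_f'\tau+\sum_\varphi\omega_{f\varphi}\,\varphi(\tau)_+. \tag{6}$$

The sum is over clock functions of smaller depth, where controls have depth $n+2$. The coefficients satisfy $|\beta_f|=O(2^n)$, $|\beta'_f|\le1$ and $\sum_\varphi|\omega_{f\varphi}|=O(1)$.

**Assembling the network.** Let $p=2^{-C_1n}$ for a large integer constant $C_1$. Put $\rho=p^{n+3}$ and $\kappa=g_H/2$.

*Clock units.* Each clock function $f$ has a unit, also called $f$. Following (6), define the *signal* of a clock function or control by

$$S_f=\beta_fh+\beta_f'\kappa+\sum_\varphi\omega_{f\varphi}\,\pi_\varphi S_\varphi. \tag{7}$$

A clock unit has $\Delta_f=p_fS_f$, where $p_f=p^{1+\mathrm{depth}(f)}$.

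*Register units.* Each register has two twin units, marked $+$ and $-$, with

$$\Delta_{b\pm}=\rho S_{G_b},\qquad \Delta_{j\pm}=\rho\big(S_{F_j}\pm u_j^{\rm in}h\big)\pm c\sum_{b\sim j}(z_{b+}-z_{b-}). \tag{8}$$

*The latch.* Let $o$ be the unit $\mathsf{out}-$. Add two units $e_0,e_1$ with $\Delta_{e_0}=\Delta_{e_1}=1/4$, and add to $\Delta_o$ the term

$$\Gamma=\frac{z_{e_1}}M-\frac{z_{e_0}}{M+1}-\frac1{4M(M+1)}=\frac{1-\pi_{e_0}}{4(M+1)}-\frac{1-\pi_{e_1}}{4M}. \tag{9}$$

Order the units as follows: top twins, bottom twins, latch units, and clock units by decreasing depth. There are $d=O(n)$ of them. Since $\pi_\varphi S_\varphi=z_\varphi/p_\varphi$, the prescriptions above have the form (4).

The weights among the first $2D+2$ units have absolute value at most $c$. All other weights have absolute value at most $2^{O(n)}p$. Hence (3) holds for large $C_1$, and Lemma 1 produces an MDP of the size stated in Theorem 1.

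## 4 Analysis: proof outline

### 4.1 Preparation: scales and choice of constants

The letter $K$ denotes a quantity bounded by $2^{O(n)}$. It may change from line to line, but its bound never depends on $C_1$. We fix $C_1$ last, so that each of the finitely many products $Kp$ below is $o(1)$. Note that $N\le K$ and $1/\kappa\le K$.

Appendix A.1 verifies that, for large $n$, every non-absorbing state satisfies

$$1\le w\le2W,\qquad |Q|\le\tfrac12,\qquad \ell w\le\tfrac12. \tag{10}$$

Let $T$ be the first time at which $h<g_H$. Define

$$R(t)=\int_0^th,\qquad R=R(T),\qquad \tau=\kappa t/R,\qquad I_f(t)=\int_0^tS_f.$$

### 4.2 A high-level picture

Until time $T$, the chain is on its plateau and $R(t)$ grows. This loads the constants $\beta_f$ into the clock and the input $u^{\rm in}$ into the registers. After time $T$, the function $R(t)$ is nearly constant, and the network evaluates the controls at the rescaled time $\tau$. The twins then follow (5) for $2^n$ runs of the program. Finally, the ramp turns the output register into a choice of action at $o$, and the latch preserves this choice forever.

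The clock has relative error $Kp$, which is only singly exponentially small. The registers need, and have, a relative error of order $T^{-1/3}$ per phase.

### 4.3 Proof outline

#### Step 1: two-action states are rectifiers

The first lemma collects basic facts about (1). Monotonicity and convergence are known for constant stepsizes (Agarwal et al., 2021; Liu et al., 2024).

**Lemma 3.** *The functions $V$ and $Q$ are nondecreasing in time, $V\to V^\star$, and $\sum_a\theta(s,a)=0$. At a state with two or three actions, put $\psi_a=e^{-\theta(s,a)}$ and $Z=\sum_ae^{\theta(s,a)}$. Then*

$$0\le\psi_a^+-\psi_a+\frac{\ell wA(s,a)}Z\le\frac{(\ell wA(s,a))^2}Z. \tag{11}$$

*Consequently $|\psi_a^+-\psi_a|\le2\ell w|A(s,a)|/Z\le\ell w|A(s,a)|$, and $|\theta(s,a)|=O(\log(2+t))$.*

**Lemma 4.** *At every two-action state and for all $t\ge1$,*

$$\sinh x=y+O(\sqrt t),\qquad\int_0^t\pi\,dy=y(t)_++O(\sqrt t).$$

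*If $|y|$ exceeds a sufficiently large constant times $\sqrt t$, then $x$ has the sign of $y$, $e^{|x|}\ge|y|$, and $|\pi-\mathbf 1\{y>0\}|\le1/|y|$.*

The latch units have $y\asymp t$. Hence $1-\pi_{e_0}$, $1-\pi_{e_1}$ and $\Gamma$ are all $O(1/(1+t))$.

#### Step 2: the plateau is long and ends sharply

**Lemma 5.** *We have $2^{4^n}\le T<\infty$. Every buffer, adjoint or primary state $s$ satisfies $\int_T^t|V(s)|=O(\log t)$ for all $t\ge T$.*

In particular, $2\kappa T\le R\le T$, and $R(t)=R+O(\log t)$ for $t\ge T$. Also, $K/\rho$ is smaller than any fixed positive power of $T$ when $n$ is large. We use these facts freely.

#### Step 3: the clock has approximate values and almost exact slopes

**Lemma 6.** *Let $f$ be a clock function or a control.*

*(i) At all times, $|S_f|\le K$. For $t\ge T^{1/4}$,*

$$\big|I_f(t)-R(t)\,f(\kappa t/R(t))\big|\le Kpt.$$

*For $t\ge T$, we also have $|I_f(t)-Rf(\tau)|\le Kpt$. For a clock unit, both bounds remain true with $y_f/(mp_f)$ in place of $I_f$.*

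*(ii) If $t\ge T$ and $\tau$ is at distance at least $1/8$ from $\{1,\dots,N+2\}$, then*

$$|S_f-\kappa f'(\tau)|\le K\Big(h+\frac p{\rho t}\Big), \tag{12}$$

*and every clock unit satisfies $|\pi_f-\mathbf 1\{f(\tau)>0\}|\le Kp/(\rho t)$. For $f=G_b$, the bound (12) holds for all $\tau\ge N+1/8$.*

#### Step 4: the twins execute the program

Write $\sigma_j=\pi_{j+}-\pi_{j-}$ and $\sigma_b=\pi_{b+}-\pi_{b-}$. By (4) and (8),

$$w_{j\pm}=m,\qquad w_{b\pm}=m\Big(1\pm c\sum_{j\sim b}\sigma_j\Big).$$

It follows that

$$y_{j\pm}=m\rho\,(I_{F_j}\pm\tilde u_j),\qquad y_{b\pm}=m\rho\,(I_{G_b}\pm\tilde v_b), \tag{13}$$

where

$$\tilde u_j=u_j^{\rm in}R(t)+c\sum_{b\sim j}\int_0^t\sigma_bS_{G_b},\qquad \tilde v_b=c\sum_{j\sim b}\int_0^t\sigma_jS_{G_b}. \tag{14}$$

The one exception is $y_o$, which has the additional term $m\int_0^t\Gamma=O(\log(2+t))$.

Equation (14) is a smoothed form of (5). Information travels upward through values and downward through visitation weights. This is how an acyclic MDP acquires feedback.

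**Lemma 7.** *Let $u(N)$ be the top registers of the ideal machine after $2^n$ runs. Uniformly over $N+3\le\tau\le2^n(N+3)$,*

$$\frac{y_{\mathsf{out}\pm}}{m\rho R}=\frac\alpha2\pm u_{\mathsf{out}}(N)+o(1).$$

#### Step 5: the latch preserves the answer

**Lemma 8.** *Let $\zeta=0$, and suppose that $|y_o|\ge T^{3/4}$ at $\tau=N+3$. Then $\pi_o\to1$ if $y_o$ is positive at that time, and $\pi_o\to0$ otherwise. In both cases, $\Delta_o\to0$.*

#### Step 6: putting the pieces together

*Proof of Theorem 1.* Call the instance *accepting* if $\mathsf M$ accepts $\mathsf x$ within $2^n$ steps. On the interval of Lemma 7, Lemma 2 gives $y_{\mathsf{out}+}\ge T^{3/4}$ and $|y_o|\ge T^{3/4}$. Moreover, $y_o>0$ exactly when the instance is accepting. Lemma 8 now gives the limit in (a). Both actions at $o$ are optimal, because $\Delta_o\to0$ and $V\to V^\star$.

For (b), put $\delta=\rho\kappa\zeta$, $\varepsilon=\delta/2$ and $\varepsilon'=2\delta/(1-\gamma)$. We use the standard Bellman residual bounds

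$$\max_{s,a}A(s,a)\le\|V^\star-V\|_\infty\le\frac1{1-\gamma}\max_{s,a}A(s,a). \tag{15}$$

At a unit, the largest advantage is $\Delta_+-\pi\Delta$. For $N+3\le\tau\le2^n(N+3)$, we estimate it state by state, up to errors $O(T^{-1/2})$.

- In the chain it vanishes, since Lemma 5 and monotonicity give $|V|=O(\log t/t)$. It also vanishes at the latch units.
- At a clock unit it vanishes by Lemma 6(ii), since $f$ and $f'$ have the same sign for $\tau>N+2$.
- At the register units, (8) and (12) give $\Delta=0$, except that $\Delta_{\mathsf{out}\pm}=\delta$. By Lemma 4, $\pi_{\mathsf{out}+}=1$, and $\pi_o$ is the indicator that the instance is accepting.

So on this interval $\max_{s,a}A(s,a)$ is $o(\delta)$ for an accepting instance, and $\delta+o(\delta)$ otherwise.

At $\tau=N+3/2$, the unit of the ramp $\tau-N-2$ has an advantage $(1+o(1))p\kappa>\varepsilon'$. By (15) and monotonicity, accuracy $\varepsilon'$ is therefore first reached at some $\tau\in(N+\frac32,N+3]$. Accuracy $\varepsilon$ is reached by $\tau=N+3$ for an accepting instance, and only after $\tau=2^n(N+3)$ otherwise. With a constant stepsize, the iteration count is proportional to $\tau$. This proves (b). ∎

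*Proof of Corollary 1.* A language in EXPTIME is decided by a one-tape machine in $2^n$ steps, with $n$ polynomial in $|\mathsf x|$. So Theorem 1 is a polynomial-time many-one reduction to each problem.

By the time hierarchy theorem, some language is decidable on one tape in time $2^{O(|\mathsf x|)}$ but is not decidable in time $2^{|\mathsf x|}$. For this language the reduction has $|\mathcal S|=O(|\mathsf x|)$. The second claim follows by taking $c_0$ small enough. ∎

## 5 Discussion

The plateaus of softmax PG cannot in general be skipped efficiently. Both its limiting policy and its iteration count can encode an exponential-time computation, even on MDPs that backward induction solves at once. The blow-up found by Li et al. (2023) supplies the precision that takes the simulation beyond polynomial space.

The result has three limitations. It concerns the exact iteration, and the twins rely on exact equalities among the parameters, so it says nothing about noisy gradients or randomly perturbed MDPs. Part (b) uses exponentially small accuracies, and we leave open the case of constant accuracy with a long horizon. Finally, we prove no matching upper bound on the complexity of prediction.

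## A Preliminary facts

### A.1 Proof of Lemma 1 and of the bounds (10)

Define strictly upper triangular matrices of order $d+1$ by

$$P_0(s,k)=\tfrac\gamma4\,2^{-s-k}\quad(s<k),\qquad \mathbf C=(c_{sk}),\qquad P_1=P_0+\mathbf C(I-P_0).$$

By (3),

$$|P_1(s,k)-P_0(s,k)|\le\tfrac12P_0(s,k)+\sum_{l>s}|c_{sl}|P_0(l,k)\le P_0(s,k).$$

Thus $0\le P_1\le2P_0$, and both matrices have row sums at most $\gamma/8$. Give action $a_0$ of unit $s$ reward $0$ and links of weights $P_0(s,\cdot)$. Give action $a_1$ reward $r_s$ and links of weights $P_1(s,\cdot)$.

The Bellman equation says $z=(I-P_0)V$. Therefore $\Delta=r+(P_1-P_0)V=r+\mathbf Cz$, which is the first part of (4).

Now restrict all matrices to the units. Let $\nu^\top=m\mathbf 1^\top(I-P_0)$. Its entries lie in $[m(1-\gamma/4),m]\subset[1,1+\gamma]$. Give unit $k$ a booster with a link of weight $\nu_k-1$. With $\Pi=\mathrm{diag}(\pi_s)$, the flow equations read

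$$\nu^\top=w^\top\big(I-P_0-\Pi(P_1-P_0)\big)=w^\top(I-\Pi\mathbf C)(I-P_0).$$

Hence $w^\top(I-\Pi\mathbf C)=m\mathbf 1^\top$, which is the second part of (4). ∎

We turn to (10). By (3) and (4), every unit has $w\le3$, so the network sends flow at most $1$ into $H$. Descending the chain gives $W\le w\le2W$ at primary and adjoint states, and $w\le2$ at buffers.

Put $M_k=4\cdot8^kg_k\le1/2$. By induction on $k$, the $Q$-values lie in $[-M_k,0]$ at state $k$ and in $[-\lambda M_k,0]$ at state $\bar k$. At the units, backward induction gives $|Q|\le\frac14+\frac1{16}$. Finally, $\ell\le1/|\mathcal S|\le1/n$.

### A.2 Proof of Lemma 3

Fix a state and drop it from the notation. The logit sum is conserved because $\sum_a\pi_aA_a=0$. In particular, $Z\ge2$ when there are at least two actions.

The quantity $\sum_a\pi_a^+A_a$ is a positive multiple of

$$\sum_a\pi_aA_a\,e^{\ell w\pi_aA_a}\ge\sum_a\pi_aA_a=0.$$

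So $V$ and $Q$ are nondecreasing, by policy improvement.

Let $\chi=\ell w\pi_aA_a$. Then $\psi_a^+=\psi_ae^{-\chi}$ and $\psi_a\chi=\ell wA_a/Z$. The inequality $0\le e^{-\chi}-1+\chi\le\chi^2$ gives (11), and hence the bound on the increments. Thus $\psi_a\le1+O(t)$. This bounds each logit from below by $-O(\log(2+t))$, and the zero sum bounds it from above.

By monotonicity, each $A_a$ has a limit. Suppose one limit is positive. Then (11) eventually gives $\psi_a^+-\psi_a\le-\ell wA_a/(2Z)$, so $\sum\ell/Z<\infty$. By (11) again, every $\psi_{a'}$ is bounded. Then all logits are bounded and so is $Z$, contradicting $\sum\ell=\infty$. Hence all limiting advantages are nonpositive, which means $V\to V^\star$. ∎

### A.3 Proof of Lemma 4

We have $x^+-x=2\ell w\pi(1-\pi)\Delta$, which is at most $1/4$ in absolute value. Since $e^x(1-\pi)=\pi$, Taylor expansion gives

$$\begin{aligned}e^{x^+}-e^x&=2\ell w\pi\Delta+O\big(\ell\pi(1-\pi)|\Delta|\big),\\ e^{-x^+}-e^{-x}&=-2\ell w(1-\pi)\Delta+O\big(\ell\pi(1-\pi)|\Delta|\big).\end{aligned} \tag{16}$$

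The derivative $d\pi/dx=\pi(1-\pi)$ changes by a factor at most $e^{1/4}$ along one step. Since $Q^+\ge Q$,

$$V^+-V\ge(\pi^+-\pi)\Delta\ge\ell\big(\pi(1-\pi)\Delta\big)^2.$$

The value increases by at most $1$ in total. The Cauchy–Schwarz inequality therefore gives $\int_0^t\pi(1-\pi)|\Delta|\le\sqrt t$.

Summing (16) now yields $\frac12e^x=\int_0^t\pi\,dy+O(\sqrt t)$ and $\sinh x=y+O(\sqrt t)$. The claims follow from the three inequalities

$$\big|\tfrac12e^x-(\sinh x)_+\big|\le\tfrac12,\qquad e^{|x|}\ge2|\sinh x|,\qquad|\pi-\mathbf 1\{x>0\}|\le e^{-|x|}.\qquad∎$$

## B Programming the registers (Lemma 2)

For small register values, the effect of a phase depends only on the slopes and on which control crosses. This effect is positively homogeneous in the registers, and reversing the phase undoes it. We first design the program for the resulting homogeneous maps, and rescale at the end.

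**Linear operations.** Let $j\ne0$ and $b\sim j$. Cross $F_j$ while moving $G_b$ away from zero with slope $q$, where $|q|\le1$. Since $\int\sigma(F_j,u_j)\,d\tau=u_j$, this adds $cqu_j$ to $v_b$ and changes nothing else. Return $F_j$ and then $G_b$ in two further phases, which have no effect. By repeating or reversing this sequence, we can add any rational multiple of $u_j$ to $v_b$.

For $b\ne0$, crossing $G_b$ upward with all other controls fixed adds $2cv_b$ to every adjacent top register.

Now let $b\ne0$ and $v_b=0$, and let $q\ne-1$ be rational. Perform four operations:

1. Add $qu_j/(2c)$ to $v_b$.
2. Cross $G_b$ upward.
3. Clear $v_b$, using the new value $(1+q)u_j$ of register $j$.
4. Cross $G_b$ downward.

The net effect is to add $qu_j$ to every top register adjacent to $b$.

If $b$ is adjacent only to $j$, this rescales $u_j$ by any nonzero rational. If $b$ is adjacent to $i$ and $j$, we rescale $u_j$ back afterwards and obtain

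$$u_i\leftarrow u_i+q\,u_j\qquad(j\ne0,\ i\ne j). \tag{17}$$

The case $q=-1$ is obtained in two halves. These operations work whichever sign the pair $(F_0,G_0)$ currently has.

**A rectifier.** Reserve a top register $\mathsf{ref}$ that holds the value $1$. Suppose that $u_0=u_1=v_0=0$, that $i$ and $j$ are distinct and not in $\{0,1,\mathsf{ref}\}$, and that $u_j$ lies in a known bounded range. Use linear operations to load

$$u_0=\tfrac12,\qquad u_1=v_0=\beta:=1+qu_j,$$

where $q>0$ is small. Then cross $(F_0,G_0)$ upward. With $G=G_0$ as the time variable and $\mathsf u=2u_0$, equation (5) becomes

$$\frac{d\mathsf u}{dG}=2c\,\sigma(G,v_0),\qquad\frac{dv_0}{dG}=c\,\sigma(G,\mathsf u).$$

Call $\mathsf u$ *open* while $|G|<\mathsf u$, and call $v_0$ open while $|G|<v_0$. If $\beta=1$, both open together and $\mathsf u$ grows faster, so $v_0$ closes strictly first. The same closing order holds for $\beta$ near $1$. There are two cases.

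- If $\beta\le1$, then $\mathsf u$ opens at $G=-1$. The register $v_0$ is open from $-\frac{\beta+c}{1+c}$ to $\frac{\beta+c}{1-c}$.
- If $\beta\ge1$, then $v_0$ opens at $-\beta$. Next $\mathsf u$ opens at $G_*=-\frac{1+2c\beta}{1+2c}$, and $v_0$ closes at $\frac{\beta-cG_*}{1-c}$.

In both cases, $v_0$ is open on an interval of length

$$\frac{2(\beta+c)}{1-c^2}+\frac{c(1+3c)}{(1-c^2)(1+2c)}\,(\beta-1)_+.$$

Register $u_1$ gains $c$ times this length. Hence $(u_j)_+$ is now a fixed rational combination of $u_1$, $u_j$ and $u_{\mathsf{ref}}$. Add this combination to $u_i$ using (17), and then reverse the crossing and the loading. The net effect is

$$u_i\leftarrow u_i+(u_j)_+. \tag{18}$$

Operations (17) and (18) let us add the output of any fixed rational ReLU circuit, on bounded inputs, to other registers. We evaluate its gates in scratch registers, add the output, and undo the evaluation. The number of registers needed depends only on the circuit, and not on $c$.

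**One step of the machine.** Let the halting states of $\mathsf M$ move right forever. Number the states by nonnegative integers, with $0$ as the only accepting state.

Represent a configuration by four numbers: the state, the tape to the left of the head, the tape from the head onward, and a history. The last three are stacks. Each is written as a number in $[0,1]$ in a large fixed base $\mathsf b$, using only even digits, with $0$ for the blank. A stack with top digit $e$ lies in $[e/\mathsf b,(e+1)/\mathsf b]$, and these intervals are disjoint.

The state and the two top tape digits thus select one of finitely many disjoint compact rational boxes. On each box, let $\Phi$ perform one step of $\mathsf M$ and push the index of the box onto the history. On each box, $\Phi$ is injective and coordinatewise affine. The image boxes are disjoint because their histories have different top digits.

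A function that equals a rational affine function $\phi_E$ on each of finitely many disjoint compact rational boxes $E$ is computed on these boxes by

$$\max_E\big(\phi_E-C_0\,\mathrm{dist}_\infty(\cdot,E)\big),$$

where $C_0$ is a large integer. This is a rational ReLU circuit. Hence both $\Phi$ and $\Phi^{-1}$ have such circuits.

Using two blocks of four registers, the program acts on a configuration $\mathsf c$ by

$$(\mathsf c,0)\to(\mathsf c,\Phi(\mathsf c))\to(0,\Phi(\mathsf c))\to(\Phi(\mathsf c),0).$$

The middle step subtracts $\Phi^{-1}$ of the second block from the first.

Let $\mathsf{out}$ be the register holding the state. All intermediate values are bounded by a constant. Multiply all initial values, including $u_{\mathsf{ref}}$, by a small rational $\alpha$, so that the registers stay in $[-\frac1{10},\frac1{10}]$. Add an idle phase if needed to make $L$ even. ∎

## C Analysis of the delay chain (Lemma 5)

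Let $T_k$ be the first time at which $V(k)>-g_k$. It is finite by Lemma 3. Put $X_k=Wg_kT_k$.

At a buffer state, $x$ grows at rate at most $4g_0$, and $V>-g_0$ requires $x>\log3$. Hence $X_0\ge W/4$, which we can make as large as we like by choosing $B$.

We prove $X_k\ge X_{k-1}^{1.2}$ by induction. Write $X=X_{k-1}$. The induction hypothesis gives $X\ge X_0^{1.2^{k-1}}$. So for large $B$ we may assume that $X^{0.15}/8^k$ exceeds any given constant, uniformly in $k$.

Let $z$ be the quantity (2) at the adjoint state $\overline{k-1}$, where $\Delta=\lambda(g_{k-1}+V(k-1))$. Index the quantities at state $k$ by their actions. Then

$$Q_0=-6g_k,\qquad Q_1=-8g_k+2\lambda z,\qquad Q_2=-6g_k+\lambda z. \tag{19}$$

**A monotone quantity.** Let $J=\psi_0+\psi_1-2\psi_2$. By (19), $2A_2-A_0-A_1=2g_k$. Also $A_2^2\le M_k^2\le2g_k$. Hence (11) gives

$$J^+-J\ge\frac{\ell w}Z\big(2g_k-2\ell wA_2^2\big)\ge0.$$

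**Stage I: before $T_{k-1}$.** The adjoint state has $\Delta\le0$, so it has $z\le0$ and $\pi\le1/2$. Its logit difference $x$ therefore falls at rate at least $W|z|$. Applying Lemma 3 at that state, we get

$$W\int_0^{T_{k-1}}|z|\le|x(T_{k-1})|\le2\log\big(1+2W\lambda M_{k-1}T_{k-1}\big)\le4\log X.$$

At state $k$ we have $Q_0\ge Q_2\ge Q_1+2g_k$. This has three consequences.

- We have $\psi_0\le1\le\psi_1$. So action $a_1$ has probability at most $1/2$, and $A_1\le-g_k$.
- We have $A_2\ge-\lambda|z|$. So $\psi_2\le X^{8\lambda}\le X^{0.1}$.
- Since $\psi_0\psi_1\psi_2=1$, we have $Z=\psi_1\psi_2+\psi_1^{-1}+\psi_0\psi_1\le3\psi_1X^{0.1}$.

By (11), each step increases $\psi_1^2$ by at least $\frac23\ell Wg_kX^{-0.1}$. Thus $U=\psi_1(T_{k-1})$ satisfies

$$U^2\ge\lambda^2X^{0.9}/6.$$

In particular, $J\ge U-2X^{0.1}\ge3U/4$ from time $T_{k-1}$ onward. Throughout Stage I we have $V(k)\le-6g_k$, so $T_k\ge T_{k-1}$.

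**Stage II: from $T_{k-1}$ to $T_k$.** Actions $a_0$ and $a_2$ always have $Q\le-2g_k$. So at time $T_k$, action $a_1$ has probability above $1/2$, and $\psi_1<1$.

A step changes $\psi_1$ by at most $1$. Hence the steps that start with $\psi_1\in[U/4,U/2]$ must lower it by at least $U/8$ in total. At such a step,

$$\psi_0\ge J-\psi_1\ge U/4,\qquad Z\ge\psi_0\psi_1\ge U^2/16.$$

So $\psi_1$ changes by at most $64\ell WM_k/U^2$. It follows that $WM_kT_k\ge U^3/512$, and therefore

$$X_k\ge\frac{U^3}{2048\cdot8^k}\ge X^{1.2}.$$

This completes the induction. Since $1.2^8>4$, we obtain $T=T_H\ge X_H/W\ge2^{4^n}$ for large $n$.

**After time $T$.** If $V(k)>-g_k$, then $Q(k,a_1)>-g_k$. This gives $V(\overline{k-1})>-\lambda g_{k-1}/8$, which in turn gives $V(k-1)>-g_{k-1}$. So for $t\ge T$, every action $a\ne a_1$ in the chain satisfies $A(s,a)\le-|r(s,a)|/2$.

By (1) and the logarithmic bound on the logits,

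$$\int_T^t\pi(a\mid s)\,|r(s,a)|=O(\log t).$$

Each action in the chain has links of total weight at most $2\lambda<1$. Integrating the Bellman equation and taking the maximum over states proves the second claim. ∎

## D Analysis of the clock (Lemma 6)

**Part (i).** The bound $|S_f|\le K$ follows from (7) by induction on depth. By (4), each clock unit has $w_f/m=1+O(Kp)$. Hence

$$y_f/(mp_f)=I_f+O(Kpt).$$

Lemma 4 then gives

$$\int_0^t\pi_fS_f=(I_f)_++O\big(Kpt+\sqrt t/p_f\big).$$

For $t\ge T^{1/4}$, the second error term is at most $pt$. Integrating (7), we get

$$I_f=\beta_fR(t)+\beta_f'\kappa t+\sum_\varphi\omega_{f\varphi}(I_\varphi)_++O(Kpt).$$

By (6), the numbers $R(t)f(\kappa t/R(t))$ satisfy the same recursion with no error. Errors grow by a constant factor per layer, which proves the first bound.

The same recursion shows that replacing $R(t)$ by $R$ changes its solution by at most $K|R(t)-R|$. For $t\ge T$, this is at most $K\log t\le pt$.

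**Part (ii).** Each clock function takes integer values at integers and has slope $\pm1$ between them. Its zeros and kinks lie in $\{1,\dots,N+2\}$. At the times in question, therefore,

$$|f(\tau)|\ge\max\{1/8,\ \tau-N-2\}\ge\tau/K.$$

By (i), $y_f$ has the sign of $f(\tau)$ and $|y_f|\ge p_ft/K$. Since $p_f\ge\rho/p$, Lemma 4 gives the bound on $\pi_f$.

Comparing (7) with the derivative of (6) gives

$$S_f-\kappa f'=\beta_fh+\sum_\varphi\omega_{f\varphi}\Big[\pi_\varphi(S_\varphi-\kappa\varphi')+\kappa\varphi'\big(\pi_\varphi-\mathbf 1\{\varphi>0\}\big)\Big].$$

Induction on depth proves (12). The controls $G_b$ do not depend on the two ramps, and all other clock functions have their zeros and kinks in $[1,N]$. This proves the last claim. ∎

## E Tracking the ideal machine (Lemma 7)

Put $\xi=T^{-1/3}$. As functions of $\tau$, let $\hat u=\tilde u/R$ and $\hat v=\tilde v/R$. For each control $C$, let $\hat C=I_C/R$. Distances between register vectors are measured in the maximum norm.

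### E.1 Loading the input

Let $t_*=7R/(8\kappa)$, so that $T\le t_*\le KT$. For $0<t\le t_*$ we have $\kappa t/R(t)\le7/8$, because $R(t)\ge2\kappa t$ up to time $T$ and $R(t)\ge R$ afterwards. At arguments up to $7/8$, every $f_{r,n+1}$ is at most $-1/8$ and every control is at rest.

For $T^{1/4}\le t\le t_*$, Lemmas 6(i) and 4 show that the units $f_{r,n+1}$ have $\pi\le K/(\rho t)$. So $|S_{G_b}|\le2h+K/(\rho t)$. For $T^{1/2}\le t\le t_*$, it follows that

$$\int_0^t|S_{G_b}|\le2R(t)+KT^{1/4}+(K/\rho)\log t\le3R(t).$$

By (14), all $|\tilde u_j|$ and $|\tilde v_b|$ are then at most $0.13R(t)$. Meanwhile, every control has $I_C\le-0.9R(t)$. By (13) and Lemma 4, every register unit has $\pi\le K/(\rho t)$ on this interval.

The integrals in (14), taken up to $t_*$, therefore total at most $KT^{1/2}+(K/\rho)\log t_*$. Since $R(t_*)=R+O(\log t_*)$, we conclude that

$$\|(\hat u,\hat v)-(u^{\rm in},0)\|\le\xi\qquad\text{at }\tau=7/8. \tag{20}$$

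### E.2 Executing the phases

Equation (14) becomes

$$\hat u_j'=u_j^{\rm in}h/\kappa+c\sum_{b\sim j}\sigma_b\hat G_b',\qquad\hat v_b'=c\,\hat G_b'\sum_{j\sim b}\sigma_j. \tag{21}$$

Over $7/8\le\tau\le2^n(N+3)$, the term $h/\kappa$ has integral at most $\xi$, by Lemma 5. On $[7/8,N+1]$ we have three further estimates.

- **(E1)** By Lemma 6(i), $|\hat C-C|\le1/100$ and $|\hat C'|\le K$.
- **(E2)** For each integer $\nu$, we have $\int_{\nu+1/8}^{\nu+7/8}|\hat C'-C'|\,d\tau\le\xi$. This follows from (12) and Lemma 5.
- **(E3)** If $|\hat F_j\pm\hat u_j|\ge\xi$, then $\pi_{j\pm}$ is within $T^{-1/2}$ of $\mathbf 1\{\hat F_j\pm\hat u_j>0\}$. The same holds for the bottom twins. Indeed, (13) gives $|y|\ge\rho T^{2/3}/K$ while $t\le KT$, so Lemma 4 applies.

For $1\le\nu\le N$, let $E_\nu$ be the distance between $(\hat u,\hat v)$ at $\tau=\nu+1/8$ and the ideal registers at $\tau=\nu$. We prove by induction that

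$$E_1\le3\xi,\qquad E_{\nu+1}\le2E_\nu+4\xi. \tag{22}$$

These inequalities give

$$E_\nu\le2^{\nu+2}\xi\le2^{L2^n+3-4^n/3}=o(1).$$

This is the step that requires a doubly exponential plateau.

**Near an integer.** On $[\nu-\frac18,\nu+\frac18]$, every ideal control has absolute value at least $3/4$. The vector $(\hat u,\hat v)$ starts with norm at most $\frac1{10}+o(1)$. While its norm stays below $1/2$, (E1) and (E3) give $|\sigma_j|,|\sigma_b|\le2T^{-1/2}$.

By (21), the vector moves by at most $KT^{-1/2}+\xi\le2\xi$. In particular, its norm does stay below $1/2$. With (20), this gives $E_1\le3\xi$.

**Inside a phase.** On $[\nu+\frac18,\nu+\frac78]$, define shifted controls

$$\bar C(\tau)=C(\tau)+(\hat C-C)(\nu+\tfrac18).$$

By (E2), $|\hat C-\bar C|\le\xi$. Let $(\bar u,\bar v)$ solve (5) with these controls, starting from the ideal registers at $\nu$.

*This solution ends exactly at the ideal registers at $\nu+1$.* The slopes are unchanged, and the controls that do not cross have absolute value at least $0.99$. A crossing control is only translated in time, by at most $1/100$. If $(F_0,G_0)$ crosses, both are translated equally, because $S_{G_0}=2S_{F_0}$ identically. The ideal registers move only within $1/20$ of the middle of the phase. Hence $(\bar u,\bar v)$ is a time translate of the ideal solution, and the timing error of the clock has no effect on its final value.

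Let $E$ be the largest distance between $(\hat u,\hat v)$ and $(\bar u,\bar v)$ on the interval. Consider any of the functions $\bar Y=\bar F_j\pm\bar u_j$ or $\bar Y=\bar G_b\pm\bar v_b$. Either it is monotone with speed at least $1$, or $|\bar Y|\ge0.8$ throughout. In both cases, the set where $|\bar Y|\le E+2\xi$ has length at most $2(E+2\xi)$.

Outside this set, (E3) shows that the corresponding $\pi$ is within $\xi$ of $\mathbf 1\{\bar Y>0\}$. Thus

$$\int|\sigma_j-\sigma(\bar F_j,\bar u_j)|\,d\tau\le4E+10\xi,$$

and likewise for the bottom registers. Subtracting (5) from (21) and using (E2), we get

$$E\le E_\nu+\xi+cD\big[\xi+4(4E+10\xi)\big].$$

Since $cD\le1/100$, this gives $E\le2E_\nu+2\xi$. Passing the next integer costs another $2\xi$, which proves (22).

### E.3 Reading the output

For $\tau\ge N+1/8$, every $G_b$ is constant and (12) applies to it. By (21), the vector $\hat u$ moves by at most $2\xi$ up to $\tau=2^n(N+3)$. So $\hat u_{\mathsf{out}}=u_{\mathsf{out}}(N)+o(1)$ there.

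For $N+3\le\tau\le2^n(N+3)$, Lemma 6(i) gives

$$\hat F_{\mathsf{out}}=\alpha/2+\zeta(\tau-N-2)+O(Kp)=\alpha/2+o(1).$$

Substituting into (13) proves the lemma. ∎

## F Analysis of the latch (Lemma 8)

Let $t_1\le KT$ be the time at which $\tau=N+3$. Since $\zeta=0$, all controls are constant from then on. By (8) and (12),

$$|\Delta_o-\Gamma|\le K(\rho h+p/t)\qquad(t\ge t_1).$$

Hence $\Delta_o\to0$, and Lemma 5 gives

$$\int_{t_1}^t|\Delta_o-\Gamma|\le Kp\log t,\qquad\int_{t_1}^t|\Delta_o|=O(\log t). \tag{23}$$

For $i=0,1$, put $\Lambda_i=w_{e_i}(1-\pi_{e_i})/4$. The logit difference $x_{e_i}$ grows at rate $2\pi_{e_i}\Lambda_i$. Lemma 4 gives $x_{e_i}=\log t+O(1)$ and $1-\pi_{e_i}=O(1/t)$. Therefore

$$\int_{t_1}^t\Lambda_i=\tfrac12\log(t/t_1)+O(1). \tag{24}$$

By (4), $w_{e_1}=m(M+\pi_o)/M$ and $w_{e_0}=m(M+1-\pi_o)/(M+1)$. So (9) becomes

$$m\Gamma=\frac{\Lambda_0}{M+1-\pi_o}-\frac{\Lambda_1}{M+\pi_o}. \tag{25}$$

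Let $\mathsf s$ be the sign of $y_o(t_1)$, and put $\Psi=e^{\mathsf sx_o}$. By Lemma 4, $\Psi(t_1)\ge T^{3/4}$.

As long as $\Psi\ge1/p$, the less likely action at $o$ has probability at most $p\le0.1$. Equations (24) and (25) then give

$$2\mathsf s\int_{t_1}^tm\Gamma\ge c_1\log(t/t_1)-O(1),\qquad c_1=\frac1{M+0.1}-\frac1{M+0.9}>0.$$

Under the same condition, (16) gives $\Psi^+-\Psi=2\ell m\,\mathsf s\Delta_o+O(p\ell|\Delta_o|)$. Summing and using (23), we obtain

$$\Psi(t)\ge T^{3/4}+c_1\log(t/t_1)-O(1)-Kp\log t\ge\sqrt T+\frac{c_1}2\log t.$$

The right side exceeds $1/p$. By induction over iterations, the bound holds for all $t\ge t_1$. Hence $\mathsf sx_o\to\infty$, as claimed. ∎
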